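# An Almost-Linear Strongly Polynomial Algorithm for the Minimax Inverse Minimum Cut Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the minimax inverse minimum cut problem, we are given a directed network with n nodes and m arcs, capacities $u_{ij}\ge 0$, weights $w_{ij}>0$, and an s-t cut. We seek nonnegative capacities d that make this cut a minimum cut and minimize $\max w_{ij}|d_{ij}-u_{ij}|$. Ahuja and Orlin treated this problem for integer data by binary search. The best strongly polynomial bounds that we know of are $O(n^2m)$ for unit weights and $O(nm^2)$ for general weights. We give a deterministic strongly polynomial algorithm that solves the problem exactly in $m^{1+o(1)}$ arithmetic operations and comparisons. It allows arbitrary real capacities and weights with the signs above, as well as bounds on the new capacities. The same running time holds for finding the least weighted relaxation of the arc bounds that makes a circulation problem feasible, which is the maximum mean-weight cut problem. The algorithm combines two dynamic graph data structures of Chen, Kyng, Liu, Meierhans and Probst Gutenberg with a method for keeping a two-dimensional space of demands cheaply routed while arc lengths change.

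## 1. INTRODUCTION

Let G = (N, A) be a directed network without isolated nodes, with n = |N|, m = |A|, a source s, a sink t, and capacities $u_{ij}\ge0$. Let $[S^0,\bar S^0]$ be a given s-t cut. A capacity vector $d\ge 0$ is *inverse feasible* if $[S^0,\bar S^0]$ is a minimum cut under d. Given weights $w_{ij}>0$, the *minimax inverse minimum cut problem* asks for an inverse feasible vector that minimizes $\max\{w_{ij}|d_{ij}-u_{ij}| : (i,j)\in A\}$.

We first review the earlier work. Yang, Zhang and Ma [1997] and Zhang and Cai [1998] reduced the inverse minimum cut problem under the weighted $L_1$ norm to a minimum cost flow problem. Ahuja and Orlin [1998] studied several inverse network flow problems under the $L_1$ and $L_\infty$ norms, and reduced all but one of them to a single classical network problem. The exception is the problem above. For integer capacities at most **U** and integer weights at most **W**, they give a bound of O(log(n**UW**)) minimum cut computations. Their search can now use the maximum flow algorithms of Chen et al. [2022] and van den Brand et al. [2023], but its running time still grows with the size of the numbers.

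Shigeno [2002] showed that the problem can be solved by algorithms for maximum mean cuts. These cuts were studied by McCormick and Ervolina [1994] and by Iwano, Misono, Tezuka and Fujishige [1994]. Radzik [1992a, 1992b] proved that Newton's method needs O(n) maximum flow computations for a maximum mean cut, and O(m) for a maximum mean-weight cut. One maximum flow takes O(nm) strongly polynomial time by King, Rao and Tarjan [1994] and Orlin [2013]. Dadush, Orlin, Sidford and Végh [2025] improve this bound for structured networks. Bérczi, Mendoza-Cadena and Varga [2023] give Newton-type algorithms for general inverse problems under the $L_\infty$ norm.

In this paper, we solve the minimax inverse minimum cut problem deterministically in strongly polynomial time $m^{1+o(1)}$, which is optimal up to the factor $m^{o(1)}$. Table 1 compares the bounds. The improvement would not follow from a faster maximum flow algorithm: even at linear time per flow, the iteration bounds above give only O(nm) and $O(m^2)$. The gain concerns large or real data. For unit weights and polynomially bounded integer capacities, binary search is already almost linear.

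| **Problem** | **Earlier strongly polynomial bound** | **This paper** |
|---|---|---|
| Minimax inverse minimum cut (unit weights) | $O(n^2m)$ | $m^{1+o(1)}$ |
| Minimax inverse minimum cut (general weights) | $O(nm^2)$ | $m^{1+o(1)}$ |
| Least uniform relaxation of arc bounds (maximum mean cut) | $O(n^2m)$ | $m^{1+o(1)}$ |
| Least weighted relaxation of arc bounds (maximum mean-weight cut) | $O(nm^2)$ | $m^{1+o(1)}$ |

Table 1. Numbers of arithmetic operations and comparisons needed for an exact solution.

All four problems reduce to finding a directed cut of maximum ratio. Our algorithm for that problem keeps a positive flow on the arcs and increases it in the sense of a logarithmic potential. It never increases the total flow across an optimal cut, so an arc whose flow becomes large can be contracted. Chen et al. [2024] maintain strongly connected components in this manner, using steps along cycles. We add a second kind of step, which routes a demand determined by a lower bound on the optimal ratio. Sections 3 and 4 show how to find and perform such a step in amortized time $m^{o(1)}$, even though the demand may involve every node. Section 5 gives the algorithm, and Section 6 applies it to the inverse problem.

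## 2. PRELIMINARIES

We use standard facts on network flows from Ahuja, Magnanti and Orlin [1993]. Running times count additions, subtractions, multiplications, divisions and comparisons. An algorithm is *strongly polynomial* if this count is polynomial in m and, on rational input, all intermediate numbers have polynomial encoding length. We assume that m exceeds a suitable absolute constant.

In Sections 2 to 5, H = (V, E) is a weakly connected directed graph with m arcs. A *flow* is any real vector z on E, and $\partial z$ is its vector of net outflows. A *circulation* has $\partial z=0$. A *demand* is a vector on V with sum zero. If no arc enters a nonempty proper subset X of V, then the arcs leaving X form a *directed cut* C. We write $z(C)=\sum_{e\in C}z_e$.

**Property 1** (Hoffman [1960]). *For a real vector p on E, a circulation $f\ge p$ exists if and only if $p(C)\le0$ for every directed cut C.*

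Each arc is either *live* or *contracted*, and a contracted arc stays contracted. A live arc has a length $\ell_e\in[1/m,\,3m^4]$ that is a multiple of $m^{-3}$. A contracted arc has $\ell_e=0$. The *norm* and the *gain* of a flow are

$$\|z\|=\sum_e\ell_e|z_e|,\qquad \ell z=\sum_e\ell_ez_e .$$

A *block* is a weak component of the graph on V formed by the contracted arcs. A flow z *routes* a demand σ if $\partial z-\sigma$ has sum zero on every block. Equivalently, z can be altered on contracted arcs so that $\partial z=\sigma$. The algorithm never needs the values on contracted arcs. Let opt(σ) be the least norm of a flow routing σ. Let $\mathrm{opt}_U(\sigma)$ be the same minimum when the arcs of a set U are given length zero.

The data structures below require positive lengths, so we give them $\ell'_e=\max\{\ell_e,m^{-3}\}$. Let $\|\cdot\|'$ be the corresponding norm, and let dist and dist′ be the undirected distances under ℓ and ℓ′.

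**Property 2.** *(a) Between different blocks, $\mathrm{dist}\le \mathrm{dist}'\le2\,\mathrm{dist}$. (b) A flow c that routes zero can be altered on contracted arcs into a circulation $c'$ with $\|c'\|'\le2\|c\|$.*

Indeed, the contracted arcs have total ℓ′-length at most $m^{-2}$, while a live arc has length at least 1/m. This gives (a). For (b), correct the imbalances along a spanning tree of each block. Each tree arc then carries at most $\sum_{e\text{ live}}|c_e|\le m\|c\|$.

We use two deterministic data structures of Chen et al. [2024]. We state them for graphs of maximum degree three, and assume this bound in Sections 3 and 4. Throughout, γ is a sufficiently large integer with

$$\log m\le\gamma=\exp\big(O(\log^{167/168}m\,\log\log m)\big).$$

**Property 3** (dynamic neighborhood cover; Theorem 4.1 of Chen et al. [2024]). *For a radius $R\ge m^{-3}$, one can explicitly maintain a forest, with some nodes marked, under polynomially many changes of ℓ′, such that:*

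*(a) Each forest node is a copy of a node of H. Each forest edge is a copy of an arc between the corresponding nodes and has its length, or joins two copies of one node and has length zero. Every node and arc has at most γ copies.*

*(b) For every ball of radius R under dist′, some tree contains a marked copy of every node of the ball.*

*(c) The tree path between two marked nodes of the same tree has length at most γR.*

*Initialization takes mγ time, and a change takes amortized time γ.*

**Property 4** (minimum ratio cycle solver; Section 3 of Chen et al. [2024], with gradient −ℓ). *Let $q,\varepsilon\in[1/m,1)$ and $\kappa=q/\gamma$. One can implicitly maintain a circulation f, initially zero, under the following operations.*

- *Refresh(e) returns $f_e$ and then changes $\ell_e$ and $\ell'_e$.*
- *Cycle either certifies that $\ell c\le q\|c\|'$ for all circulations c, or adds to f a circulation Δ with $\ell\Delta=\kappa\varepsilon$ and $\|\Delta\|'\le\varepsilon$.*

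*The structure also reports arcs. If e has not been reported since its last refresh, then $f_e$ has changed by at most $\varepsilon/\ell'_e$ since that refresh. There are $(\gamma/(q\varepsilon))^{O(1)}$ reports per call of Cycle, amortized. A polynomial number τ of operations takes $(m+\tau)(\gamma/(q\varepsilon))^{O(1)}$ time.*

Initialization counts as a refresh of every arc. We keep the forests of Property 3 in the dynamic trees of Sleator and Tarjan [1983]. These support links, cuts, additions along a path, and sums and extrema over a path, with or without orientation, in O(log m) amortized time.

## 3. THE STATIC ROUTING PROBLEM

In this section, the lengths are fixed. We route all but a sparse part of a given demand, at a cost that remains competitive if a few lengths change later.

By the *covers* we mean the forests of Property 3 for the radii $2^jm^{-3}$, $j=0,1,\dots,O(\log m)$, where the last radius exceeds every possible distance. An arc has at most $\gamma_1=O(\gamma\log m)$ copies in the covers. We assume that the covers are available. The first lemma is the oblivious routing of Rozhoň, Grunau, Haeupler, Zuzic and Li [2022], carried out on a set of terminals.

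**Lemma 1.** *Let T be a nonempty set of nodes in distinct blocks. In time $|T|\gamma^{O(1)}$, we can find a set of links and a matrix M whose rows are the links and whose columns are T. Link j joins two nodes of T by at most two forest paths, and has a number $L_j$ bounding their total length. Each column of M has at most $s_0=\gamma^{O(1)}$ nonzero entries. For every demand σ supported on T, sending $(M\sigma)_j$ along each link j routes σ, and*

$$\sum_jL_j|(M\sigma)_j|\le\gamma^{O(1)}\,\mathrm{opt}(\sigma).\tag{3.1}$$

**Proof.** A *cluster* of radius R is the set of terminals having a marked copy in one tree of the forest for R. At the largest radius we keep just one cluster, equal to T. We also add the radius $m^{-3}/2$, whose clusters are the singletons. At each radius, a terminal lies in at most γ clusters.

Form an auxiliary graph on T by joining the members of each cluster of radius R in a balanced binary tree with edges of length γR. Its degrees are $O(\gamma\log m)$. By Property 3, its distance ρ satisfies

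$$\mathrm{dist}'\le\rho\le O(\gamma\log m)\,\mathrm{dist}'.$$

For a cluster B of radius R, define

$$\theta_B(v)=\min\{R,\rho(v,T\setminus B)\},\qquad \pi_B(v)=\theta_B(v)\Big/\sum_{B'}\theta_{B'}(v),$$

where B′ ranges over the clusters of radius R. We compute $\theta_B$ by Dijkstra's algorithm on B and its neighbors. The function $\theta_B$ is 1-Lipschitz for ρ and vanishes outside B. By Property 3(b), the denominator is at least R. Hence

$$\sum_{B\text{ of radius }R}|\pi_B(v)-\pi_B(v')|\le\frac2R\sum_B|\theta_B(v)-\theta_B(v')|\le\frac{4\gamma\rho(v,v')}R.\tag{3.2}$$

Choose a center in every cluster. For intersecting clusters B and B′ of radii R and 2R, create a link j from the center of B to the center of B′, through a common terminal. Put $L_j=3\gamma R$ and $M_{jv}=\pi_B(v)\pi_{B'}(v)$. Column v has $O(\gamma^2\log m)$ nonzero entries and sends one unit from v to the center of the largest radius. Thus Mσ routes σ.

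The $L_1$ distance between two product distributions is at most the sum of the distances between their factors. So, by (3.2), a unit demand from v to v′ costs at most $18\gamma^2\rho(v,v')$ on the links between two consecutive radii. Its total cost is $\gamma^{O(1)}\mathrm{dist}(v,v')$ by Property 2(a). Decomposing an optimal flow for σ into paths between terminals gives (3.1). ♦

A *family* of demands is a linear map D from $\mathbb R^2$ to demands. We store it as one linear form for each node of its support. Families of flows are defined likewise. To *mask* an arc in a flow is to set its entry to zero.

The next proof discards the largest coordinates of a sparse linear image of the demand, as Indyk and Price [2011] do for the earth mover distance. To do this for a whole family at once, we repeatedly remove an approximate barycentric spanner (Awerbuch and Kleinberg [2004]). Agarwal, Har-Peled and Yu [2008] use such peeling to make geometric summaries robust to deletions.

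**Lemma 2.** *There is an integer $\beta=\gamma^{O(1)}$ with the following property. Let D be a family of demands supported on $n_D$ nodes, and let $k\ge1$ be an integer. In time $(n_D+k)\beta$, we can find a family of flows r, a family of demands D′ supported on at most kβ nodes, and a function ν that is the sum of the absolute values of two linear forms, such that for every $\lambda\in\mathbb R^2$:*

*(a) r(λ) routes D(λ) − D′(λ), and D′ = 0 if k = 1;*

*(b) $\ell_e|r_e(\lambda)|\le\nu(\lambda)/k$ for every arc e;*

*(c) $\nu(\lambda)\le\beta\,\mathrm{opt}_U(D(\lambda))$ for every set U of fewer than k arcs;*

*(d) r is a sum of at most $n_D\beta$ flows along forest paths, with at most kβ arcs masked. The sum over these paths of the length times the absolute flow value is at most ν(λ). In particular, $\|r(\lambda)\|\le\nu(\lambda)$.*

**Proof.** Collect the demand of each block that meets the support at one node, and apply Lemma 1 to these nodes. Associate with link j the linear form $p_j(\lambda)=L_j(MD(\lambda))_j$.

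*Removing links.* Perform $4(k-1)s_0$ rounds, stopping early if no link remains. In each round, remove a form p whose first coefficient has the largest absolute value. If all first coefficients vanish, use the second coefficient instead. Then remove a form p′, if any is left, that maximizes $|\det(p,p')|$. Every remaining form equals $c\,p+c'p'$ with $|c'|\le1$ by the choice of p′, and then $|c|\le2$ by the choice of p. (If all determinants vanish, take c′ = 0.) Thus every remaining form satisfies

$$|p_j(\lambda)|\le2\big(|p(\lambda)|+|p'(\lambda)|\big)\quad\text{for all }\lambda.\tag{3.3}$$

The selections are extreme point queries in a planar set under deletions. Each takes $O(\log^2m)$ time by Overmars and van Leeuwen [1981]. Let I be the set of links left at the end, and let r be their flow. Let D′ be the demand routed by the removed links. Put $\nu_0(\lambda)=\sum_{j\in I}|p_j(\lambda)|$.

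*The cost of the remaining links.* Fix λ and U with |U| < k. Decompose a flow attaining $\mathrm{opt}_U(D(\lambda))$ into paths between terminals and cycles, and discard the cycles. For each end i of an arc of U, let $\hat\imath$ be a nearest terminal under dist.

Suppose that a path from v to v′ uses U, and let i and i′ be its first and last nodes that are ends of arcs of U. Split its demand into three demands: from v to $\hat\imath$, from $\hat\imath$ to $\hat\imath'$, and from $\hat\imath'$ to v′. Since v and v′ are terminals,

$$\mathrm{dist}(v,\hat\imath)\le2\,\mathrm{dist}(v,i),\qquad \mathrm{dist}(\hat\imath',v')\le2\,\mathrm{dist}(i',v').$$

The parts of the path before i and after i′ avoid U. Hence the sum σ of all the middle demands is supported on at most 2(k − 1) terminals and satisfies $\mathrm{opt}(D(\lambda)-\sigma)\le2\,\mathrm{opt}_U(D(\lambda))$. The support J of Mσ has at most $2(k-1)s_0$ links. Applying (3.1) to D(λ) − σ yields

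$$\sum_{j\notin J}|p_j(\lambda)|\le\gamma^{O(1)}\mathrm{opt}_U(D(\lambda)).$$

If I is nonempty, then all rounds were completed, and at least |J| of them removed no link of J. Assign a different such round to each link of $I\cap J$, and apply (3.3). We obtain

$$\nu_0(\lambda)\le2\sum_{j\notin J}|p_j(\lambda)|\le\gamma^{O(1)}\mathrm{opt}_U(D(\lambda)).\tag{3.4}$$

This also holds if I is empty.

*The function ν.* A weighted median computation gives a number $\delta_0$ minimizing $\nu_0(\delta,1)$. Put $\lambda^1=(1,0)$ and $\lambda^2=(\delta_0,1)$. For $\lambda=c_1\lambda^1+c_2\lambda^2$, define

$$\nu(\lambda)=|c_1|\nu_0(\lambda^1)+|c_2|\nu_0(\lambda^2).\tag{3.5}$$

The triangle inequality gives $\nu_0\le\nu$. The choice of $\delta_0$ gives $|c_2|\nu_0(\lambda^2)\le\nu_0(\lambda)$, and hence $|c_1|\nu_0(\lambda^1)\le2\nu_0(\lambda)$. So $\nu\le3\nu_0$, and (c) follows from (3.4).

*Masking heavy arcs.* If k = 1, no link was removed and (b) already holds. Otherwise, do the following for i = 1, 2. Define the load of a forest edge as the sum of the absolute flow values, at $\lambda^i$, of the paths through it. The products of length and load sum to at most $\nu(\lambda^i)$. We list every edge whose product exceeds $\nu(\lambda^i)/(\gamma_1k)$.

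To do so, round the positive lengths up to powers of two, and keep a separate key in the dynamic trees for each of the O(log m) rounded values. Add the loads along the paths. Then, for each path and each rounded length, extract and temporarily disable edges of maximum load while their rounded product exceeds the threshold. This lists at most $2\gamma_1k$ edges. Finally, undo these changes.

Mask each arc that has a listed copy, and add to D′ the demand that r routed on that arc. Every arc now satisfies (b) at $\lambda^1$ and $\lambda^2$, and so at every λ by (3.5). We removed $O(ks_0)$ links and masked $O(k\gamma_1)$ arcs. This gives (a), (d), and the bounds on support and time. ♦

## 4. THE DYNAMIC ROUTING PROBLEM

In this section, we keep one family D routed while the lengths change. We apply Lemma 2 at several levels, and rebuild the smaller levels more often. Put

$$h=\Big\lceil\sqrt{\log m/\log\gamma}\Big\rceil,\qquad K=\lceil m^{1/h}\rceil,\qquad\Gamma=(1+\beta)^h.$$

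Both K and Γ are $\exp(O(\sqrt{\log m\log\gamma}))=m^{o(1)}$.

**Lemma 3.** *Given a family of demands D and ε > 0, we can implicitly maintain a family of flows z and a vector y, initially zero. We explicitly maintain the linear form ℓz(λ), and a function ν that is a sum of 2h absolute values of linear forms. For every λ, the flow z(λ) routes D(λ) and*

$$\|z(\lambda)\|\le\nu(\lambda)\le\Gamma\,\mathrm{opt}(D(\lambda)).\tag{4.1}$$

*The operations are as follows.*

- *Refresh(e), for a live arc e, returns $y_e$ and then changes $\ell_e$ or contracts e.*
- *Move(λ), for $\nu(\lambda)\le\varepsilon$, adds z(λ) to y.*

*The structure also reports arcs. If a live arc e has not been reported since its last refresh, then $y_e$ has changed by at most $3h\varepsilon/\ell_e$ since that refresh. The number of reports is at most the number of moves. A polynomial number τ of operations takes $(m+\tau)K\gamma^{O(1)}$ time.*

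**Proof.** *The levels.* Let $k_i=K^{h-i}$ and $D_0=D$. Each level i = 1, …, h has its own covers, which are brought up to date only when that level is built. To build level i, apply Lemma 2 to the current $D_{i-1}$ with $k=k_i$, and call the results $r_i$, $D_i$ and $\nu_i$. We build all levels initially. After operation number t, we rebuild the levels i for which $k_i$ divides t, in increasing order of i. The blocks are kept in a union-find structure.

When e is refreshed, we mask it in every $r_i$. For every i, we add to $D_i$ the demand that $r_1+\dots+r_i$ routed on e. This preserves the invariant

$$r_1(\lambda)+\dots+r_i(\lambda)\ \text{ routes }\ D(\lambda)-D_i(\lambda).\tag{4.2}$$

Level h is rebuilt after every operation, with $k_h=1$, so $D_h=0$. Hence $z=\sum r_i$ routes D. Put $\nu=\sum\nu_i$. The unmasked arcs of $r_i$ still have the lengths they had when it was built. Therefore $\|r_i(\lambda)\|\le\nu_i(\lambda)$ at all times, which gives the first inequality of (4.1).

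*The approximation.* Fix λ, and let $z^*$ attain the current value of opt(D(λ)), with $\partial z^*=D(\lambda)$. Let $t_i$ be the time when level i was last built. Let U be the set of arcs refreshed since then, so $|U|<k_i$. Take $r_1,\dots,r_{i-1}$ and $D_{i-1}$ as they were at time $t_i$. By (4.2), the flow $z^*-\sum_{j<i}r_j(\lambda)$ routes $D_{i-1}(\lambda)$ for the blocks of that time.

Measure this flow with the lengths of time $t_i$, set to zero on U. The flow $z^*$ costs at most the current opt(D(λ)), since no length outside U has changed. Each $r_j(\lambda)$ costs at most $\nu_j(\lambda)$. The levels j < i have not been rebuilt since $t_i$, so Lemma 2(c) gives

$$\nu_i(\lambda)\le\beta\Big(\mathrm{opt}(D(\lambda))+\sum_{j<i}\nu_j(\lambda)\Big).$$

By induction, $\mathrm{opt}(D(\lambda))+\sum_{j\le i}\nu_j(\lambda)\le(1+\beta)^i\,\mathrm{opt}(D(\lambda))$. This proves (4.1).

*The cost of the levels.* The support of $D_{i-1}$ always has $O(k_{i-1}\beta)$ nodes. Building level i therefore takes $k_{i-1}\gamma^{O(1)}$ time, once every $k_i$ operations, apart from the cover updates. Those take amortized time $\gamma^{O(1)}$ per refresh.

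We add the two coefficients of each path flow of $r_i$ to the dynamic trees, and subtract them when the level is discarded. We can then read any entry of $r_i$ by summing over the copies of the arc. We compute $\ell r_i$ from signed path lengths, and correct it whenever an arc is masked.

*Maintaining y.* We use the technique of Chen et al. [2022] for detecting accumulated flow. For a live arc, $y_e$ is the sum of three parts:

1. an explicit number $\hat y_e$;
2. signed *deposits* on the copies of e in the covers of all levels;
3. the *pending* amounts $r_{i,e}(\Lambda_i)$, where $\Lambda_i$ is the sum of the arguments of the moves since level i was built.

A move changes only the $\Lambda_i$. Since $\nu_i(\Lambda_i)\le k_i\varepsilon$, Lemma 2(b) bounds each pending amount by $\varepsilon/\ell_e$. To *empty* a copy is to transfer its deposit to $\hat y_e$. Before e is masked by a refresh, we empty all its copies and transfer its pending amounts. This makes $\hat y_e=y_e$. We also empty a copy whenever it leaves a forest.

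Before discarding level i, we deposit its path flows, evaluated at $\Lambda_i$, along their paths. The copies of its $O(k_i\beta)$ masked arcs are emptied beforehand and reset to zero afterwards. We then empty each copy of a live arc e that has received a total absolute amount above $\varepsilon/(\gamma_1\ell_e)$ since it was last emptied. These copies are found by storing the unused allowance on each edge and taking minima along the paths just used. Only after this are the covers of the level updated. Thus deposits remain only on copies whose recorded length is current, and those of one level contribute at most $\varepsilon/\ell_e$ to $y_e$.

We report e when $\hat y_e$ first differs by more than $\varepsilon/\ell_e$ from its value at the last refresh. For an unreported arc, the three parts give a change of at most $(1+2h)\varepsilon/\ell_e\le3h\varepsilon/\ell_e$.

By Lemma 2(d), the total of all absolute amounts deposited, weighted by length, is at most the sum of $\nu_i(\Lambda_i)$ over the discarded levels. This is at most ε times the number of moves. Each report accounts for more than ε of this total, and each exceeded allowance accounts for more than $\varepsilon/\gamma_1$. The bounds on reports and time follow. ♦

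## 5. THE MAXIMUM RATIO DIRECTED CUT PROBLEM

In this section, each arc of H has a real value $a_e$ and a real weight $b_e\ge0$. We assume that

(A1) some directed cut has b(C) > 0;

(A2) every directed cut with b(C) = 0 has $a(C)\le0$.

We wish to find

$$\delta^*=\max\{a(C)/b(C): C\text{ is a directed cut with }b(C)>0\}.$$

For the analysis, fix a cut $C^*$ attaining this maximum.

We first replace each node by a directed cycle of at least three arcs with a = b = 0, and attach its incident arcs at distinct nodes of the cycle. The directed cuts are unchanged, the maximum degree becomes three, and m grows by a constant factor.

Define the family $D(\lambda_1,\lambda_2)=\partial(\lambda_1b-\lambda_2a)$. Two of its members are routed by nonnegative flows. The flow b routes D(1, 0). By Property 1, there is a circulation $f^*\ge a-\delta^*b$, and then $f^*-a+\delta^*b$ routes $D(\delta^*,1)$. Moreover, if no arc of $C^*$ is contracted, then each side of $C^*$ is a union of blocks. In that case, every flow Δ routing D(λ) satisfies

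$$\Delta(C^*)=(\lambda_1-\delta^*\lambda_2)\,b(C^*).\tag{5.1}$$

We run the structures of Property 4 and Lemma 3 with

$$q=\frac1{8\Gamma},\qquad\kappa=\frac q\gamma,\qquad\varepsilon=\frac\kappa{30h}.$$

For live arcs, put $x_e=1+f_e+y_e$. Define

$$\Phi=\sum_{e\text{ live}}\Big(\frac1{x_e}+\ln\frac{2m}{x_e}\Big),\qquad\psi(x)=\frac1{x^2}+\frac1x .$$

The derivative of Φ with respect to $x_e$ is $-\psi(x_e)$. The algorithm does not evaluate Φ. Initially, every arc is live, with $x_e=1$ and $\ell_e=\psi(1)=2$.

**Step 1.** While some live arc e has been reported by either structure since its last refresh, refresh it in both. If $x_e>m$, contract e. Otherwise, set $\ell_e$ to $\psi(x_e)$ rounded up to a multiple of $m^{-3}$.

**Step 2.** Call Cycle. If it adds a circulation, go to Step 1.

**Step 3.** Find the least δ satisfying

$$\ell z(\delta,1)\ge\nu(\delta,1)/(2\Gamma).\tag{5.2}$$

If ν(δ, 1) = 0, output δ and stop. Otherwise, call Move(λ) with $\lambda=\varepsilon\,(\delta,1)/\nu(\delta,1)$, and go to Step 1.

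Both sides of (5.2) are explicit piecewise linear functions with O(h) pieces, so the search in Step 3 takes $h^{O(1)}$ time. The next lemma shows that it never overestimates $\delta^*$.

**Lemma 4.** *Suppose that no arc of $C^*$ is contracted when Step 3 is reached. Then the least solution δ of (5.2) exists and satisfies $\delta\le\delta^*$. If ν(δ, 1) = 0, then $\delta=\delta^*$.*

**Proof.** The certificate from Step 2 and Property 2(b) give $\ell c\le2q\|c\|$ for every flow c routing zero. Suppose that D(λ) is routed by some $x^*\ge0$. Then $\ell x^*=\|x^*\|\ge\nu(\lambda)/\Gamma$ by (4.1). Taking $c=x^*-z(\lambda)$, we obtain

$$\ell z(\lambda)\ge(1-2q)\|x^*\|-2q\|z(\lambda)\|\ge\frac{3\nu(\lambda)}{4\Gamma}-\frac{\nu(\lambda)}{4\Gamma}=\frac{\nu(\lambda)}{2\Gamma}.\tag{5.3}$$

With $\lambda=(\delta^*,1)$, this shows that $\delta^*$ satisfies (5.2).

By (5.1), z(1, 0) is nonzero on a live arc, so ν(1, 0) > 0. Then (5.3) gives ℓz(1, 0) > 0. The left side of (5.2) is therefore negative for all sufficiently negative δ. The solution set is closed, nonempty and bounded below, so it has a least element $\delta\le\delta^*$.

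If ν(δ, 1) = 0, then z(δ, 1) vanishes on the live arcs, and (5.1) gives $\delta=\delta^*$. ♦

We call the addition of a flow to x in Step 2 or Step 3 an *augmentation*.

**Lemma 5.** *Throughout the algorithm, no arc of $C^*$ is contracted, $x(C^*)\le m$, and every live arc has $m^{-2}\le x_e\le2m$. The potential Φ is nonnegative and never increases. Each augmentation decreases it by at least $\kappa\varepsilon/2$.*

**Proof.** The claims hold initially, with $\Phi=m(1+\ln2m)\le m^2$. Assume that they hold before an augmentation Δ. In either step,

$$\|\Delta\|\le\varepsilon,\qquad\ell\Delta\ge\kappa\varepsilon.\tag{5.4}$$

For Step 3, this follows from (4.1), (5.2) and $1/(2\Gamma)\ge\kappa$.

Let e be live, and let $x^0_e\le m$ be its value at its last refresh. Step 1 has dealt with all reports. Hence every point $x'$ of the segment from x to x + Δ satisfies

$$\ell_e|x'_e-x_e^0|\le(3h+2)\varepsilon\le\kappa/6.$$

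Since $\ell_e\ge1/x_e^0$, we have $|x'_e/x_e^0-1|\le\kappa/6$. In particular, $0<x'_e\le2m$. The relative rounding error in $\ell_e$ is at most $m^{-2}\le\kappa/6$. It follows that $|\psi(x'_e)-\ell_e|\le\kappa\ell_e/2$. Integrating along the segment and using (5.4), we find that Φ changes by at most

$$-\ell\Delta+\tfrac\kappa2\|\Delta\|\le-\kappa\varepsilon/2 .$$

Each term of Φ is at least $1/x_e$. Thus $\Phi\ge0$, a contraction does not increase Φ, and $\Phi\le m^2$ implies $x_e\ge m^{-2}$. The lengths assigned in Step 1 therefore lie in the range required in Section 2.

A circulation leaves $x(C^*)$ unchanged. A move does not increase it, by (5.1) and Lemma 4. Since x is positive on $C^*$, every arc of $C^*$ has $x_e\le m$, and Step 1 does not contract it. ♦

By Lemma 5, the algorithm stops after $O(m\log m/(\kappa\varepsilon))$ augmentations. By Lemma 4, it outputs $\delta^*$. Each augmentation causes $(\gamma\Gamma)^{O(1)}$ refreshes, amortized. The rounding in a refresh takes O(log m) comparisons by binary search. The total time is therefore

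$$m(K\Gamma\gamma)^{O(1)}=m\cdot\exp\Big(O\big(\log^{335/336}m\,\sqrt{\log\log m}\big)\Big)=m^{1+o(1)}.$$

We next recover an optimal cut. At termination, $D(\delta^*,1)$ has sum zero on every block. So every directed cut without contracted arcs satisfies $a(C)=\delta^*b(C)$. Add the reversal of every contracted arc and compute the strong components. Some arc (i, j) of positive weight joins different components, because $C^*$ contains such an arc. For any such arc, the nodes that can reach i define a directed cut that contains (i, j) and no contracted arc. This cut is optimal.

It remains to bound the encoding lengths on rational input. The structures of Properties 3 and 4 see only lengths and parameters with O(log m) bits, and the entries of each matrix M also have O(log m) bits. At any time, the coefficients of the $r_i$ and $D_i$ arise from the input by sums and by at most one application of each of the h current matrices. The product of all denominators in the input and in these matrices is thus a common denominator, and it has polynomial length. The numerators have polynomial length as well.

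The coefficients of each $\nu_i$, and then δ and λ, are obtained from these numbers by a constant number of rounds of summation, multiplication and division. The vector x affects later steps only through reports, contractions and rounded lengths, so these bounds do not compound. Finally, x and the other accumulated quantities are sums of polynomially many numbers of polynomial length, or products of two such sums. We have proved the following theorem.

**Theorem 1.** *Let H be a weakly connected directed graph with m arcs, real values a, and real weights $b\ge0$ satisfying (A1) and (A2). A directed cut maximizing a(C)/b(C) among those with b(C) > 0 can be found by a deterministic strongly polynomial algorithm in $m^{1+o(1)}$ time.*

**Parametric Circulations**

Now consider a network with m arcs and no isolated nodes. Each arc carries at least one and at most a constant number of constraints of the forms

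$$g_e\ge\alpha-\delta\alpha'\qquad\text{or}\qquad g_e\le\alpha+\delta\alpha',\tag{5.5}$$

where each constraint has its own real α and $\alpha'\ge0$.

**Corollary 1.** *In deterministic strongly polynomial time $m^{1+o(1)}$, we can find the least $\delta\ge0$ for which a circulation g satisfies (5.5), or determine that there is none.*

**Proof.** Replace each arc by a path with one arc per constraint. For a lower bound, orient the new arc forward and put $(a,b)=(\alpha,\alpha')$. For an upper bound, orient it backward and put $(a,b)=(-\alpha,\alpha')$. Identify one node from each weak component, which does not change the circulations. Attach a pendant arc with (a, b) = (0, 1). It expresses $\delta\ge0$ and ensures (A1).

The problem is now to find a circulation that is at least a − δb. By Property 1, no δ is feasible if (A2) fails. Otherwise, the least feasible value is $\delta^*$.

To test (A2), add the reversal of every arc of positive weight, and then give every arc weight one. Attach a new pendant arc with (a, b) = (0, 1). This instance satisfies (A1) and (A2). Its optimal ratio is positive exactly when the previous instance violates (A2). Two applications of Theorem 1 therefore suffice. ♦

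With $\alpha'=1$ on the bounds that may be relaxed, this is the relaxation problem dual to the maximum mean cut problem. General values of α′ give the maximum mean-weight cut problem. Node supplies can be represented by arcs with equal lower and upper bounds. This establishes the last two rows of Table 1.

## 6. THE MINIMAX INVERSE MINIMUM CUT PROBLEM

We now return to the network G. We treat general weights directly, and we allow the restrictions $\underline u_{ij}\le d_{ij}\le\overline u_{ij}$, where $0\le\underline u_{ij}\le u_{ij}\le\overline u_{ij}\le\infty$. The unrestricted problem has $\underline u=0$ and $\overline u=\infty$. The reduction follows the ideas of Ahuja and Orlin [1998] and Shigeno [2002].

Call an arc *forward* if it goes from $S^0$ to $\bar S^0$, *backward* if it goes from $\bar S^0$ to $S^0$, and *inner* otherwise. For $\delta\ge0$, define

$$d_{ij}(\delta)=\begin{cases}\max\{\underline u_{ij},\,u_{ij}-\delta/w_{ij}\}&\text{for forward arcs,}\\ \min\{\overline u_{ij},\,u_{ij}+\delta/w_{ij}\}&\text{for inner arcs,}\\ u_{ij}&\text{for backward arcs.}\end{cases}\tag{6.1}$$

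Consider the s-t flows g that satisfy

$$g\ge d(\delta)\text{ on forward arcs},\qquad 0\le g\le d(\delta)\text{ on inner arcs},\qquad g=0\text{ on backward arcs}.\tag{6.2}$$

**Lemma 6.** *If some inverse feasible vector within the bounds has objective value at most δ, then (6.2) has a solution. If (6.2) has a solution, then d(δ) is such a vector.*

**Proof.** By the max-flow min-cut theorem, $[S^0,\bar S^0]$ is a minimum cut exactly when some feasible flow fills its forward arcs and vanishes on its backward arcs. Let d be inverse feasible, within the bounds, and of objective value at most δ. Then $d\ge d(\delta)$ on forward arcs and $d\le d(\delta)$ on inner arcs. A maximum flow for d therefore satisfies (6.2).

Conversely, let g satisfy (6.2). Give the forward arcs the capacities g, and the other arcs the capacities d(δ). The flow g shows that $[S^0,\bar S^0]$ is a minimum cut. Now lower the forward capacities to d(δ). The capacity of $[S^0,\bar S^0]$ falls by the sum of these decreases, and that of any other cut falls by at most this sum. Hence d(δ) is inverse feasible. By (6.1), it lies within the bounds and has objective value at most δ. ♦

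Add an arc from t to s with lower bound zero, and write each maximum or minimum in (6.1) as two constraints, omitting infinite bounds. Then (6.2) becomes a circulation problem of the form (5.5). Corollary 1 finds its least feasible parameter $\delta^*$, or shows that none exists. In the first case, $d(\delta^*)$ is optimal by Lemma 6. In the second case, the restricted inverse problem is infeasible. The unrestricted problem is always feasible, since g = 0 satisfies (6.2) for large δ. We summarize this section in our main theorem.

**Theorem 2.** *For real capacities $u\ge0$ and real weights $w>0$, the minimax inverse minimum cut problem on a directed network with m arcs and no isolated nodes can be solved exactly by a deterministic strongly polynomial algorithm in $m^{1+o(1)}$ time. If the new capacities must lie between given bounds $0\le\underline u\le u\le\overline u\le\infty$, then the algorithm finds an optimal vector or determines infeasibility within the same time.*
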